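# Fair Classification on Every Combination of Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside degenerate cases, no deterministic classifier satisfies conditional statistical parity on every subset of the instance space. The subset that proves this, however, is built from the classifier itself, whereas the groups audited in practice are combinations of attributes. In this paper, we determine which classifiers are unbiased, exactly or approximately, on all such combinations. For an arbitrary distribution of $n$ attributes, we prove that a bias of at most $\beta$ forces the attributes to split into two blocks, one attached to the prediction and one to the sensitive attribute, that are independent up to $O(n^4\beta^{1/(n+1)})$. The exponent is optimal for every $n$. The case $\beta=0$ for strictly positive binary distributions is a theorem of Geiger and Heckerman. We derive an impossibility result that covers randomized classifiers, and we identify the Bayes optimal unbiased rule. Finally, for groups that combine at most $k$ proxies of the sensitive attribute, we show that conditional statistical parity forces predictive equality, at a linear rate that does not depend on $n$.

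## 1 Introduction

Conditional statistical parity asks that a classifier accept members and non-members of a sensitive class at the same rate within each of several groups. Its appeal is that the rate may differ between groups. A lender, for instance, may favor high earners as long as it treats men and women alike in each income bracket.

Which groups can be protected in this way? Alabdulmohsin [1, Theorem 2] showed that one cannot protect all of them. Let $\mathbf x$ be the instance, $\mathbf s\in\{0,1\}$ the sensitive attribute, and $\gamma(x)=p(\mathbf s=1\mid \mathbf x=x)$. For every deterministic classifier $f$, there is a partition into two groups on which the mean absolute conditional covariance of $f$ and $\mathbf s$ is at least

$$\tfrac12\,\mathbb E|\gamma-\mathbb E\gamma|\cdot\min\{\mathbb Ef,\,1-\mathbb Ef\}.\tag{1}$$

The conclusion drawn in [1] is that the groups must be fixed beforehand. But one side of that partition consists of the accepted instances with large $\gamma$ together with the rejected instances with small $\gamma$. No regulation would name such a group. The groups that motivate [1] are combinations of attributes, such as race, religion and age. We therefore ask: *can a classifier be unbiased on every combination of attributes, and what must it look like if it nearly is?*

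To make this precise, let the *attributes* $\mathbf x_1,\dots,\mathbf x_n$ be real-valued functions of the instance. Categorical attributes are coded by integers in any order. A *box* is a group of the form

$$B=\{\mathbf x_1\in A_1,\dots,\mathbf x_n\in A_n\},$$

where each $A_i$ is an interval, possibly empty, a point, or all of $\mathbb R$. A classifier is a function $f:\mathcal X\to[0,1]$. Its prediction $\hat{\mathbf y}\in\{0,1\}$ equals $1$ with probability $f(\mathbf x)$, using independent randomness. We write $C(\mathbf a,\mathbf b)$ for the covariance and $C(\mathbf a,\mathbf b;B)$ for the covariance given $B$, taken to be zero if $p(B)=0$. The two criteria of [1] then read as follows.

**Definition 1 (Conditional Statistical Parity).** The *bias* of $f$ is $\beta=\sup_B\,p(B)\,|C(\hat{\mathbf y},\mathbf s;B)|$, where $B$ ranges over boxes. We call $f$ *unbiased* if $\beta=0$.

**Definition 2 (Predictive Equality).** The *disparity* of $f$ is $D=\sup_B|C(\hat{\mathbf y},1_B)|$. We say that $f$ satisfies *predictive equality* if $D=0$.

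The first definition lets the acceptance rate vary from box to box, and the second does not. Once groups overlap, this freedom can disappear.

**Example 1.** Suppose there is a single, non-constant attribute $\mathbf x_1\in\{0,1\}$. An identity of Yule [10] gives

$$C(\hat{\mathbf y},\mathbf s)=\sum_{a\in\{0,1\}}p(\mathbf x_1=a)\,C(\hat{\mathbf y},\mathbf s;\mathbf x_1=a)+\frac{C(\hat{\mathbf y},\mathbf x_1)\,C(\mathbf s,\mathbf x_1)}{\operatorname{Var}\mathbf x_1}.$$

Hence $|C(\hat{\mathbf y},\mathbf x_1)\,C(\mathbf s,\mathbf x_1)|\le\frac34\beta$. If the attribute is correlated with $\mathbf s$, an unbiased prediction must be independent of it.

Our main result extends this to any number of attributes and any distribution, with the optimal dependence on $\beta$. One way to be unbiased is to divide the attributes into two sets $J$ and $J^c$ so that $(\hat{\mathbf y},\mathbf x_J)$ is independent of $(\mathbf s,\mathbf x_{J^c})$. We prove that every nearly unbiased classifier is nearly of this form (Theorem 1).

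This has three consequences. First, the impossibility result holds for boxes unless some block of attributes is independent of $\mathbf s$ and the other attributes (Theorem 2). Second, the Bayes optimal unbiased rule discards everything outside the largest such block (Corollary 1). Third, when every attribute is a proxy for $\mathbf s$, groups that combine only a few attributes already force predictive equality (Theorem 3).

## 2 Related Work

**Conditional Parity:** Parity within the strata of legitimate attributes is studied in [3, 4], among others. For a fixed partition, [1] enforces it by post-processing with randomized thresholds. In our case, the groups overlap and are not chosen in advance.

**Overlapping Groups:** Kearns et al. [5] require the acceptance rate of each group in a rich class to match the overall rate, which corresponds to Definition 2. Bayes optimal rules for overlapping groups appear in [6], and [7] relates intersectional to marginal fairness. These works impose equal treatment *across* groups. We derive it from parity *within* groups.

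**Impossibility Results:** The classical results [8, 9] show that different criteria conflict with one another. The bound (1), which also appears in [2], concerns a single criterion on all subsets. It gives no information once the family of groups is restricted.

**Independence under Conditioning:** The closest work is by Geiger and Heckerman [11, 12]. They ask when two variables that are independent given every subset of the remaining variables must lie in two independent blocks. They reduce this to a transitivity property of dependence, and they establish it for strictly positive binary distributions and for regular Gaussians. The binary result is the case $\beta=0$ of Theorem 1 for those distributions, and the idea of arguing through transitivity is theirs.

For mutually independent features, Garrabrant [13] and Mayer [14] characterize the independences that survive every reweighting of the features. Jaworski, Jelito and Pitera [15] show that variables with a regular joint density are independent if they are uncorrelated on every box defined by their own quantiles.

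All of these are exact statements, and we know of no earlier approximate version. Theorem 1 gives one with the optimal exponent. It requires neither positivity, binary values, a density, nor independent features.

**Tools:** We use standard inequalities for the Mahler measure [16]. We also expand the logarithm of a generating polynomial in a region free of zeros, as is common in the study of partition functions [17].

## 3 Preliminaries

It is convenient to treat the sensitive attribute and the prediction as two more variables. Write $[n]=\{1,\dots,n\}$, $\mathbf x_0=\mathbf s$, $\mathbf x_{n+1}=\hat{\mathbf y}$, and $V=\{0,\dots,n+1\}$. Boxes still constrain only the attributes in $[n]$.

A *condition* on $v\in V$ is an indicator $\phi_v=1\{\mathbf x_v\in A\}$, where $A$ is an interval. For disjoint $U,U'\subseteq V$, define

$$\operatorname{dep}(U,U')=\sup\Big|C\Big(\prod_{v\in U}\phi_v,\ \prod_{v\in U'}\phi_v\Big)\Big|\in[0,\tfrac14],$$

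where the supremum is over all choices of conditions. This is the Kolmogorov distance, taken over products of intervals, between the joint law of $(\mathbf x_U,\mathbf x_{U'})$ and the product of its two marginals. It vanishes if and only if $\mathbf x_U$ and $\mathbf x_{U'}$ are independent. In particular, $D=\operatorname{dep}([n],\{n+1\})$.

We need two further quantities:

$$\Delta=\min_{J\subseteq[n]}\operatorname{dep}\big(\{0\}\cup J^c,\ J\cup\{n+1\}\big),\qquad 
\kappa=\min_{\emptyset\ne J\subseteq[n]}\operatorname{dep}\big(\{0\}\cup J^c,\ J\big),$$

where $J^c=[n]\setminus J$. The first is the distance to an independent split that separates the prediction from the sensitive attribute. The second depends on the population alone. It is positive exactly when no nonempty block of attributes is independent of $\mathbf s$ and the other attributes jointly.

The next example shows why we allow intervals, and not only single values or one-sided thresholds.

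**Example 2.** Let $\mathbf x=\mathbf x_1$ be uniform on $\{1,2,3,4\}$, with $f=(1,0,\frac12,\frac12)$ and $\gamma=(\frac12,\frac12,1,0)$. The product $(f-\frac12)(\gamma-\frac12)$ is identically zero. On every point and every half-line, one of its two factors has mean zero, so $f$ has no bias on these groups. Yet $\mathbf x_1$ is dependent on both $\hat{\mathbf y}$ and $\mathbf s$, so $\Delta>0$. The bias appears on the interval $\{2,3\}$.

## 4 Fair Classification on Every Combination of Attributes

The theorems of this section hold for every joint law of $(\mathbf s,\mathbf x_1,\dots,\mathbf x_n,\hat{\mathbf y})$. The classifier may therefore use $\mathbf s$, or features that are not audited. Applying the theorems to the law conditioned on the label gives the corresponding statements for equalized odds. All proofs are in the appendices.

### 4.1 Conditional Statistical Parity

**Theorem 1.** *For every $n\ge1$, every distribution and every classifier,*

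$$\Big(\frac{\Delta}{(60n)^4}\Big)^{n+1}\ \le\ \beta\ \le\ 4\Delta .$$

*In particular, $f$ is unbiased if and only if $(\hat{\mathbf y},\mathbf x_J)$ is independent of $(\mathbf s,\mathbf x_{J^c})$ for some $J\subseteq[n]$. The exponent $n+1$ cannot be lowered for any $n$, even if the constant is changed.*

The optimality of the exponent comes from the following population.

**Example 3.** Let $\mathbf s,\mathbf x_1,\dots,\mathbf x_n,\hat{\mathbf y}$ be a Markov chain of uniform bits, each equal to its predecessor with probability $(1+\rho)/2$, where $0<\rho<1$. A box that fixes any attribute makes $\mathbf s$ and $\hat{\mathbf y}$ conditionally independent. Only the whole population shows bias, so $\beta=\rho^{n+1}/4$. Every split separates two neighbors in the chain, so $\Delta\ge\rho/4$. Therefore $\beta\le\frac14(4\Delta)^{n+1}$, for arbitrarily small values of $\beta$.

Thus Theorem 1 says that, up to a polynomial factor in $\Delta$, no distribution hides dependence from an auditor better than a Markov chain. The difficulty is that dependence can pass through interactions of any order, and along many routes whose contributions may cancel. We handle this with two propositions.

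A *link* is a set $T\subseteq V$ with $|T|\ge2$, together with a condition $\phi_v$ for each $v\in T$. Its *cumulant* $c(T)$ is the coefficient of $\prod_{v\in T}t_v$ in the Taylor series of $\log\mathbb E\prod_{v\in T}(1+t_v\phi_v)$. For $|T|=2$, this is the covariance. The *strength* of the link is

$$\sigma(T)=(n+2)^{|T|}\,|c(T)|.$$

**Proposition 1.** *If $\operatorname{dep}(U,U')>\delta>0$, then some link $T\subseteq U\cup U'$ meets both $U$ and $U'$ and has strength at least $\delta$.*

A *chain* is a sequence of links $T_1,\dots,T_m$ such that:

- $0$ belongs to $T_1$ and to no other link;
- $n+1$ belongs to $T_m$ and to no other link;
- consecutive links intersect, and non-consecutive links are disjoint.

Two links may place different conditions on an attribute that they share. The intersections $T_j\cap T_{j+1}$ are disjoint nonempty subsets of $[n]$, and each attribute lies in at most two links. Hence

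$$m\le n+1,\qquad \sum_j|T_j|\le 2(n+1).\tag{2}$$

**Proposition 2.** *Every chain satisfies $\ \beta\ge(60n)^{-4(n+1)}\prod_{j=1}^m\sigma(T_j)$.*

In other words, a single chain certifies bias, whatever the rest of the distribution looks like. To prove this, we reweight the population by small complex weights and measure each covariance by its geometric mean over the weights. Measured in this way, dependence is approximately transitive, with a loss of only $O(n^2)$ at each step.

### 4.2 Predictive Equality

The same two propositions give a counterpart of (1). As in (1), the bound is the product of a factor that depends on the population and a factor that depends on the classifier.

**Theorem 2.** *For every distribution and every classifier,*

$$\beta\ \ge\ (60n)^{-4(n+1)}\,\kappa^{n}\,D.$$

*The exponent of $\kappa$ cannot be lowered, even for deterministic classifiers.*

When $\kappa>0$, Definition 1 therefore implies Definition 2. If $f$ is a function of the attributes, it must then be constant almost surely.

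Restricting the auditor to boxes preserves the impossibility in this case, but it changes its size. Take the population of Example 3 with $f=\mathbf x_n$. By (1), some partition has bias at least $\rho/8$, while no box has bias above $\rho^n/4$.

## 5 Analysis

We now turn to accuracy. Let $\mathbf y\in\{0,1\}$ be the label and $\eta(x)=p(\mathbf y=1\mid\mathbf x=x)$.

### 5.1 Bayes Optimality

Call $J\subseteq[n]$ *free* if $\mathbf x_J$ is independent of $(\mathbf s,\mathbf x_{J^c})$.

**Corollary 1.** *Suppose that $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$. There is a largest free set $J^\star$, and $f$ is unbiased if and only if it is almost surely a function of $\mathbf x_{J^\star}$. The rule*

$$f^\star(x)=1\big\{p(\mathbf y=1\mid\mathbf x_{J^\star}=x_{J^\star})>\tfrac12\big\}$$

*has the smallest error among unbiased classifiers.*

For a fixed partition, the method of [1] moves thresholds and may have to randomize at them. Here the optimal rule is deterministic and works by discarding features. It must discard the proxies of $\mathbf s$, the proxies of those proxies, and so on.

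### 5.2 Groups of Bounded Order

Audits usually combine only a few attributes at a time. A box has *order at most $k$* if $A_i=\mathbb R$ for all but at most $k$ indices. Let $\beta_k$ and $D_k$ be the bias and the disparity over such boxes. Put $\kappa_1=\min_{i\in[n]}\operatorname{dep}(\{0\},\{i\})$, which is positive when no attribute is independent of $\mathbf s$.

Let $\mathcal G_k$ be the linear span of the *generators* $1_B-p(B)$ and $\gamma1_B-\mathbb E[\gamma1_B]$, where $B$ has order at most $k$.

**Theorem 3.** *Let $1\le k\le n$ and $\kappa_1>0$, and write $\Lambda=(60k)^{4(k+1)}/\kappa_1$.*

*(a) Every classifier satisfies $D_k\le\Lambda\beta_k$.*

*(b) The smallest error among classifiers with $\beta_k=0$ is*

$$\tfrac12-\tfrac12\inf_{g\in\mathcal G_k}\mathbb E\,|2\eta-1-g|.$$

*(c) Suppose that $2\eta-2\mathbb E\mathbf y=\sum_j\lambda_jg_j+e$ for finitely many generators $g_j$ and a remainder $e$. Then every classifier satisfies*

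$$p(\hat{\mathbf y}\ne\mathbf y)\ \ge\ \min\{\mathbb E\mathbf y,1-\mathbb E\mathbf y\}-\tfrac12\mathbb E|e|-(1+\Lambda)\,\beta_k\sum_j|\lambda_j|.$$

The constant $\Lambda$ does not involve $n$. Part (b) expresses the best attainable error through an unconstrained $L^1$ regression. For example, if $\eta$ is additive in the attributes, then no classifier with $\beta_1=0$ does better than a constant.

Finally, we determine how many attributes must be combined before only constants remain.

**Proposition 3.** *Let $n\ge2$, and let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ have a fixed law with full support on $\{0,1\}^n$. If $k<\lfloor n/2\rfloor$, then for every $\gamma$ some non-constant classifier has $\beta_k=0$. If $k\ge\lfloor n/2\rfloor$, then for Lebesgue almost every $\gamma$ only constant classifiers do.*

## 6 Concluding Remarks

We showed that a classifier is nearly unbiased on every combination of attributes only if a nearly independent split separates it from the sensitive attribute, and we found the optimal exponent in this statement. The impossibility result of [1] is therefore not an artifact of contrived groups. We did not optimize the constants, and we do not know whether the factor $(60n)^4$ in Theorem 1 can be replaced by an absolute constant.

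## Statement of Broader Impact

These results concern one statistical criterion and should not be read as a case against auditing. They show that requiring parity within many overlapping groups can implicitly require equal acceptance rates across those groups. They also show that a very small measured bias is compatible with a long chain of proxies.

## A Proof of Theorem 1

We use Propositions 1 and 2, which are proved in Appendices B and C.

**Lower bound.** Assume $\Delta>0$ and fix $0<\delta<\Delta$. Consider all links of strength at least $\delta$. Let $U$ consist of $0$ and the elements of $V$ that can be reached from $0$ through a sequence of such links, each meeting the next.

If $n+1\notin U$, then $\operatorname{dep}(U,V\setminus U)\ge\Delta>\delta$. Proposition 1 then gives a link of strength at least $\delta$ that meets both $U$ and its complement, contradicting the definition of $U$.

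So some sequence of these links leads from $0$ to $n+1$. A shortest one is a chain, because any violation of the definition would let us skip a link. Since $\delta<1$ and $m\le n+1$, Proposition 2 gives $\beta\ge(60n)^{-4(n+1)}\delta^{n+1}$. Now let $\delta\uparrow\Delta$.

**Upper bound.** Fix a box $B$ and put

$$\mu=\big(\mathbb E[1_B],\ \mathbb E[\hat{\mathbf y}1_B],\ \mathbb E[\mathbf s1_B],\ \mathbb E[\hat{\mathbf y}\mathbf s1_B]\big).$$

Then $p(B)\,C(\hat{\mathbf y},\mathbf s;B)=g(\mu)$, where $g(\mu)=\mu_4-\mu_2\mu_3/\mu_1$ and $0/0=0$. On the convex set $\{0\le\mu_2,\mu_3\le\mu_1\}$, the function $g$ is continuous, and its partial derivatives are bounded by $1$ wherever $\mu_1>0$.

Let $J$ attain $\Delta$. Define $\mu'$ in the same way as $\mu$, but under the product of the laws of $(\mathbf s,\mathbf x_{J^c})$ and $(\hat{\mathbf y},\mathbf x_J)$. Each coordinate of $\mu'$ factorizes, so $g(\mu')=0$. Moreover, each coordinate of $\mu-\mu'$ is at most $\Delta$ in absolute value. Hence $|g(\mu)|\le4\Delta$.

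**Optimality.** Suppose $\beta\ge c\Delta^a$ always holds for some $c,a>0$. Example 3 gives $\rho^{n+1}/4\ge c(\rho/4)^a$ for all $\rho\in(0,1)$, so $a\ge n+1$. ∎

## B Proof of Proposition 1

Choose conditions for which the covariance in the definition of $\operatorname{dep}(U,U')$ exceeds $\delta$ in absolute value. We work in the algebra of real polynomials in $(t_v)_{v\in U\cup U'}$ modulo the relations $t_v^2=0$. Write $t^T=\prod_{v\in T}t_v$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm.

For $W\subseteq U\cup U'$, the definition of cumulants, extended to singletons, gives

$$Z_W:=\mathbb E\prod_{v\in W}(1+t_v\phi_v)=\exp\sum_{\emptyset\ne T\subseteq W}c(T)\,t^T .$$

Let $K=\sum c(T)t^T$, where the sum is over the sets $T\subseteq U\cup U'$ that meet both $U$ and $U'$. Then

$$Z_{U\cup U'}-Z_UZ_{U'}=Z_UZ_{U'}\,(e^K-1).$$

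The coefficient of $t^{U\cup U'}$ on the left is the chosen covariance. All coefficients of $Z_UZ_{U'}$ lie in $[0,1]$. Therefore

$$\delta<\|e^K-1\|_1\le e^{\|K\|_1}-1.$$

Suppose that every $T$ in the sum has strength below $\delta$. Then

$$\|K\|_1\le\delta\sum_{j\ge2}\binom{n+2}{j}(n+2)^{-j}\le(e-2)\,\delta .$$

But $\delta<\frac14$, and $e^{(e-2)\delta}-1\le\delta$ on $[0,\frac14]$, by convexity and a check of the endpoints. This is a contradiction. ∎

## C Proof of Proposition 2

We may assume that all the cumulants $c(T_j)$ are nonzero.

**Weights.** Each attribute $i\in[n]$ belongs to at most two links. Let $\phi_{i1}$ and $\phi_{i2}$ be the conditions that these links place on it, with the constant $1$ in place of a missing one. Put $\phi_{i3}=\phi_{i1}\phi_{i2}$. These three conditions are closed under multiplication.

For complex variables $z_{i\ell}$, define

$$w_i=1+\sum_{\ell=1}^3z_{i\ell}\,\phi_{i\ell},\qquad w=\prod_{i=1}^nw_i,\qquad r=\frac1{9n}.$$

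On the polydisc $|z_{i\ell}|\le r$, every product $\omega$ of some of the $w_i$ satisfies

$$|\omega-1|\le(1+3r)^n-1\le e^{1/3}-1<\tfrac12 .\tag{3}$$

For bounded random variables $a$ and $b$, let

$$P_{a,b}(z)=\mathbb E[w]\,\mathbb E[abw]-\mathbb E[aw]\,\mathbb E[bw].$$

This polynomial has degree at most $2$ in each variable. It is symmetric in $a$ and $b$, and it does not change when a constant is added to either of them.

**Mahler measure.** For a polynomial $P$, let $\|P\|$ be the maximum of $|P|$ on the torus $|z_{i\ell}|=r$. Let $M(P)$ be the exponential of the average of $\log|P|$ on this torus, with $M(0)=0$. We use three standard facts [16].

- **(M1)** $M(PQ)=M(P)M(Q)$, and $M(P)\le\|P\|$.
- **(M2)** Setting some of the variables to zero does not increase $M(P)$.
- **(M3)** If $P$ has $q$ variables and degree at most $2$ in each, then $\|P\|\le4^qM(P)$.

The first is immediate. In one variable, the other two follow from Jensen's formula, $M(z-\zeta)=\max\{r,|\zeta|\}$. The general case follows by treating one variable at a time.

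**Step 1: Boxes control the weights.** We show that

$$M(P_{\mathbf s,\hat{\mathbf y}})\le2^{n+1}\beta.\tag{4}$$

Let primes denote an independent copy of all the random variables. Then

$$P_{\mathbf s,\hat{\mathbf y}}=\tfrac12\,\mathbb E[(\mathbf s-\mathbf s')(\hat{\mathbf y}-\hat{\mathbf y}')\,ww'].$$

If $w$ is replaced by $1_B$ for a box $B$, the right side becomes $p(B)^2C(\hat{\mathbf y},\mathbf s;B)$, which is at most $\beta$ in absolute value. It therefore suffices to expand $ww'$ in terms of the products $1_B1_B'$.

Write $Q(u)=uu'$. Two conditions on the same attribute can be written as $\phi=H_2-H_1$ and $\psi=H_4-H_3$, where each $H_j$ is the indicator of a left half-line, possibly empty or all of $\mathbb R$. Expanding both sides verifies that

$$\phi\psi'+\psi\phi'=Q(H_4-H_1)+Q(H_3-H_2)-Q(H_4-H_2)-Q(H_3-H_1).$$

Left half-lines are nested, so each difference on the right is a condition up to sign. Also, $Q(-u)=Q(u)$.

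With $z_{i0}=\phi_{i0}=1$, we have

$$w_iw_i'=\sum_{\ell,j=0}^3z_{i\ell}z_{ij}\cdot\tfrac12\big(\phi_{i\ell}\phi_{ij}'+\phi_{ij}\phi_{i\ell}'\big).$$

Thus $w_iw_i'$ is a linear combination of terms $Q(\phi)$, with $\phi$ a condition on $i$, whose coefficients have total modulus at most $2(1+3r)^2$. Multiplying over $i$ expresses $ww'$ as a combination of terms $1_B1_B'$ with total modulus at most $2^ne^{2/3}\le2^{n+1}$. Together with (M1), this proves (4).

**Step 2: Each link has a large Mahler measure.** Put $v_0=0$ and $v_m=n+1$, and choose $v_j\in T_j\cap T_{j+1}$ for $0<j<m$. These elements are distinct. Let $a_j$ and $b_j$ be the conditions that $T_j$ places on $v_{j-1}$ and $v_j$. We show that

$$M(P_{a_j,b_j})\ \ge\ \tfrac14\,(r/4)^{|T_j|-2}\,|c(T_j)|.\tag{5}$$

The other $q=|T_j|-2$ elements of $T_j$ are attributes. For each of them, keep the variable that multiplies the condition placed by $T_j$. Set all remaining variables to zero, and call the resulting polynomial $R$. Then

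$$\frac{R}{\mathbb E[w]^2}=\frac{\partial^2}{\partial t\,\partial u}\log\mathbb E\big[(1+ta_j)(1+ub_j)\,w\big]\Big|_{t=u=0}.$$

The Taylor coefficient of this function at the product of the $q$ kept variables is $c(T_j)$. By (3), $|\mathbb E[w]|>\frac12$ on the closed polydisc, so the function is holomorphic there. Cauchy's estimate gives $|c(T_j)|\,r^q\le4\|R\|$. By (M3) and (M2),

$$\|R\|\le4^qM(R)\le4^qM(P_{a_j,b_j}),$$

which proves (5).

**Step 3: Transitivity.** Let $i\in[n]$, let $\phi,\psi\in\{\phi_{i1},\phi_{i2},\phi_{i3}\}$, and let $a,b$ be bounded random variables. We show that

$$M(P_{a,\phi})\,M(P_{\psi,b})\ \le\ 1728\,r^{-2}\,M(P_{a,b}).\tag{6}$$

Fix the variables of all attributes other than $i$ on the torus. It suffices to prove (6) for the resulting polynomials in $z_{i1},z_{i2},z_{i3}$, because we can then take geometric means over the fixed variables. For the rest of this step, $M$ and $\|\cdot\|$ refer to these three variables.

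Let $L[u]=\mathbb E[u\prod_{k\ne i}w_k]$. By (3), $|L[1]|\ge\frac12$ and $|L[u]|\le\frac32\sup|u|$. After subtracting complex constants from $a$ and $b$, we may assume that $L[a]=L[b]=0$. Put $h=w_i-1$, so that $|h|\le3r\le\frac13$, and define

$$F=L[ah],\qquad G=L[bh],\qquad \alpha_a=\max_\ell|L[a\phi_{i\ell}]|,\qquad\alpha_b=\max_\ell|L[b\phi_{i\ell}]|.$$

Both $F$ and $G$ are linear forms in the three variables. By (M2), $M(F)\ge r\alpha_a$ and $M(G)\ge r\alpha_b$.

First, we bound $\alpha_a\alpha_b$. We have

$$P_{a,b}=(L[1]+L[h])\,(L[ab]+L[abh])-FG.$$

Its homogeneous parts are

$$P_0=L[1]L[ab],\qquad P_1=L[1]L[abh]+L[h]L[ab],\qquad P_2=L[h]L[abh]-FG.$$

With $\theta=L[h]/L[1]$, this gives the identity

$$FG=\theta P_1-\theta^2P_0-P_2 .$$

On the torus, $|\theta|\le1$. Moreover, $\|P_d\|\le\|P_{a,b}\|$, because $P_d(z)$ is the average of $\zeta^{-d}P_{a,b}(\zeta z)$ over $|\zeta|=1$. Using (M1) and (M3), we obtain

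$$r^2\alpha_a\alpha_b\le M(FG)\le3\,\|P_{a,b}\|\le192\,M(P_{a,b}).\tag{7}$$

Second, we bound the left side of (6). We have

$$P_{a,\phi}=\mathbb E[w]\,L[a\phi(1+h)]-L[ah]\,\mathbb E[\phi w].$$

The three conditions are closed under multiplication, so $|L[a\phi(1+h)]|\le(1+3r)\alpha_a$. Also, $|L[ah]|\le3r\alpha_a$ and $|w|\le\frac32$. Hence

$$\|P_{a,\phi}\|\le\tfrac32(1+6r)\,\alpha_a\le3\alpha_a.$$

In the same way, $\|P_{\psi,b}\|\le3\alpha_b$. Combining these two bounds with (7) proves (6).

**Step 4: Following the chain.** For $0<j<m$, both $b_j$ and $a_{j+1}$ are among the three conditions on the attribute $v_j$. So (6) gives

$$M(P_{a_1,b_{j+1}})\ \ge\ \frac{r^2}{1728}\,M(P_{a_1,b_j})\,M(P_{a_{j+1},b_{j+1}}).$$

By induction and (5), and since $4\cdot1728\le84^2$,

$$M(P_{a_1,b_m})\ \ge\ \prod_{j=1}^m\frac{r^2}{4\cdot1728}\Big(\frac r4\Big)^{|T_j|-2}|c(T_j)|\ \ge\ \prod_{j=1}^m\Big(\frac r{84}\Big)^{|T_j|}|c(T_j)|.$$

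The right side is positive, so neither $a_1$ nor $b_m$ is constant. Therefore $a_1\in\{\mathbf s,1-\mathbf s\}$ and $b_m\in\{\hat{\mathbf y},1-\hat{\mathbf y}\}$, which gives $P_{a_1,b_m}=\pm P_{\mathbf s,\hat{\mathbf y}}$.

Finally, $84(n+2)/r\le2268n^2$. By (4) and (2),

$$\beta\ \ge\ 2^{-(n+1)}\,(2268n^2)^{-2(n+1)}\prod_j\sigma(T_j).$$

The proposition follows because $2\cdot2268^2\le60^4$. ∎

## D Proof of Theorem 2

Assume $\kappa,D>0$, and fix $0<\delta<\kappa$ and $0<\delta'<D$. Consider the links contained in $\{0,\dots,n\}$ that have strength at least $\delta$. These connect $0$ to every attribute. Otherwise, the set $J$ of unreachable attributes would be nonempty, and Proposition 1 applied to $\{0\}\cup J^c$ and $J$ would give a contradiction.

Next, apply Proposition 1 to $[n]$ and $\{n+1\}$. This gives a link $T^\star$ of strength at least $\delta'$ that contains $n+1$ and some attribute, but not $0$.

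Add $T^\star$ to the previous links, and take a shortest sequence from $0$ to $n+1$. It is a chain that ends with $T^\star$ and has at most $n$ other links. Proposition 2 gives $\beta\ge(60n)^{-4(n+1)}\delta^n\delta'$. Now let $\delta\uparrow\kappa$ and $\delta'\uparrow D$.

For optimality, take the population of Example 3 with $f=\mathbf x_n$. Then $\kappa\ge\rho/4$, $D=1/4$ and $\beta=\rho^n/4$. Letting $\rho\to0$ rules out any smaller exponent. ∎

## E Proof of Corollary 1

The empty set is free. Suppose that $J$ and $J'$ are free. The joint law factorizes into the laws of $\mathbf x_J$ and $(\mathbf s,\mathbf x_{J^c})$. Since $J'$ is free, each of these two laws factorizes further along $J'$. Thus

$$\mathbf x_{J\cap J'},\qquad\mathbf x_{J\setminus J'},\qquad\mathbf x_{J'\setminus J},\qquad(\mathbf s,\mathbf x_{(J\cup J')^c})$$

are mutually independent, and $J\cup J'$ is free. Hence $J^\star$ exists.

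If $\beta=0$, Theorem 1 gives a set $J$ for which $(\hat{\mathbf y},\mathbf x_J)$ is independent of $(\mathbf s,\mathbf x_{J^c})$. Then $J$ is free, so $J\subseteq J^\star$. Moreover, $f(\mathbf x)=\mathbb E[\hat{\mathbf y}\mid\mathbf x]=\mathbb E[\hat{\mathbf y}\mid\mathbf x_J]$ almost surely. Conversely, if $f$ is a function of $\mathbf x_{J^\star}$, then $J^\star$ shows that $\Delta=0$, so $\beta=0$.

The error of such an $f$ is $\mathbb E\mathbf y-\mathbb E\big[f\cdot(2\,\mathbb E[\mathbf y\mid\mathbf x_{J^\star}]-1)\big]$, which $f^\star$ minimizes pointwise. ∎

## F Proof of Theorem 3

**(a)** Assume $D_k>0$, and fix $0<\delta<\kappa_1$ and $0<\delta'<D_k$. Choose $k$ attributes on which some box $B$ satisfies $|C(\hat{\mathbf y},1_B)|>\delta'$. We apply Propositions 1 and 2 to these attributes alone, so that $k$ takes the place of $n$. The bias over their boxes is at most $\beta_k$.

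Proposition 1 gives a link $T_2$ of strength at least $\delta'$ that contains the prediction and some attribute $i$, but not $0$. It also gives a link $T_1=\{0,i\}$ of strength at least $\delta$. These two links form a chain, so $\beta_k\ge(60k)^{-4(k+1)}\delta\delta'$. Taking limits proves (a).

**(b)** For a box $B$ of positive probability,

$$p(B)\,C(\hat{\mathbf y},\mathbf s;B)=C(f,\gamma1_B)-\mathbb E[\mathbf s\mid B]\;C(f,1_B).\tag{8}$$

By (8) and (a), every generator $g$ satisfies

$$|\mathbb E[fg]|\le\beta_k+D_k\le(1+\Lambda)\beta_k.\tag{9}$$

Conversely, (8) shows that $\beta_k=0$ whenever $f$ is orthogonal to $\mathcal G_k$. So $\beta_k=0$ if and only if $f\perp\mathcal G_k$. The elements of $\mathcal G_k$ have mean zero, so this is equivalent to $u\perp\mathcal G_k$ for $u=2f-1$.

The error of $f$ is $\frac12-\frac12\mathbb E[u\,(2\eta-1)]$. By the Hahn–Banach theorem,

$$\max\big\{\mathbb E[u\,(2\eta-1)]:\ \|u\|_\infty\le1,\ u\perp\mathcal G_k\big\}=\inf_{g\in\mathcal G_k}\mathbb E|2\eta-1-g|,$$

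which proves (b).

**(c)** The error of $f$ equals

$$\mathbb E\mathbf y-(2\mathbb E\mathbf y-1)\,\mathbb Ef-\sum_j\lambda_j\mathbb E[fg_j]-\mathbb E[fe].$$

The first two terms together are at least $\min\{\mathbb E\mathbf y,1-\mathbb E\mathbf y\}$. The sum is bounded using (9). Since $\mathbb Ee=0$ and $0\le f\le1$, we have $\mathbb E[fe]\le\frac12\mathbb E|e|$. ∎

## G Proof of Proposition 3

The indicators of boxes of order at most $k$ span the space $\mathcal P_k$ of multilinear polynomials of degree at most $k$. The space $\mathcal G_k$ consists of the mean-zero elements of $\mathcal P_k+\gamma\mathcal P_k$.

Suppose that $k<\lfloor n/2\rfloor$. Then $2\dim\mathcal P_k=2\sum_{j\le k}\binom nj<2^n$, so some $u\ne0$ is orthogonal to $\mathcal P_k+\gamma\mathcal P_k$ in $L^2(p)$. It has mean zero and is therefore not constant. For small $\varepsilon>0$, the function $f=\frac12+\varepsilon u$ is a non-constant classifier orthogonal to $\mathcal G_k$. By (8), it has $\beta_k=0$.

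Suppose now that $k\ge\lfloor n/2\rfloor$, and let $\chi=(-1)^{x_1+\dots+x_n}$. For $\gamma=(1+\chi)/2$, the space $\mathcal P_k+\gamma\mathcal P_k=\mathcal P_k+\chi\mathcal P_k$ contains the parity of every set of size at most $k$ or at least $n-k$. Since $n-k\le k+1$, it contains every function.

Consequently, some maximal minor of the linear map $(u,v)\mapsto u+\gamma v$ on $\mathcal P_k\times\mathcal P_k$ is a nonzero polynomial in the values of $\gamma$. Each $C(\gamma,\mathbf x_i)$ is also a nonzero linear function of these values. Outside a null set of $\gamma$, we therefore have $\kappa_1>0$, and $\mathcal G_k$ contains every mean-zero function. By (9), $\beta_k=0$ then forces $f$ to be constant. ∎
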